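# Boosting Black-Box Indexes for Multi-Metric Near Neighbor Search, with a Matching Lower Bound for Search Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrieval systems compare objects under several distances at once, and each distance may have a good index of its own. We ask how well such indexes can be combined when nothing else is known about the distances. For $n$ objects and $m$ metrics, each with a $c$-approximate nearest neighbor index, the standard reductions give approximation $O(c\log\log n)$.

Let $m_*=\min\{m,\ln n\}$. We propose a boosting scheme that calls each index once and answers a near neighbor query in $O(m\log n)$ further time. For any $s\ge2$, it uses space $n^{O(s)}$ and has approximation $O(c(1+\log m_*/\log s))$. It applies to sums, to $\ell_p$ combinations with fixed finite $p$, and to every monotone norm when $m\ln m\le\ln n$. We prove that this dependence on $m$ and $s$ is optimal for randomized, data-dependent, multi-branch search trees of query cost below $n^{1/\sqrt{m_*}}$, even when the given indexes are exact.

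A second scheme, with space $O(mn^{1+\epsilon})$ and query time $O(mn^\epsilon)$, makes the loss additive. Its approximation is $O_\epsilon(c+\log m_*)$ for all $\ell_p$ combinations, and for every monotone norm when $m\le\ln n$.

**Categories and Subject Descriptors:** H.3.1 [Content Analysis and Indexing]: Indexing methods; F.2.2 [Nonnumerical Algorithms and Problems]: Sorting and searching

**General Terms:** Algorithms, Theory

**Keywords:** Similarity search, Product metrics, Boosting, Lower bounds

## 1. INTRODUCTION

An image is described by color, texture, local descriptors and other features, and no single distance captures all of them. Xia, Wu, Hoi and Jin [21] showed experimentally that hashing with several kernels outperforms hashing with the best one, and that boosting is an effective way to divide the hash bits among the kernels. Their work raises a basic question. If each of $m$ similarity measures can be searched efficiently, how accurately can their combination be searched?

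To state the question precisely, let $X$ be a database of $n$ points in a product of metric spaces $(\Omega_1,d_1),\dots,(\Omega_m,d_m)$. The combined distance is

$$D(q,x)=\big\|\big(d_1(q_1,x_1),\dots,d_m(q_m,x_m)\big)\big\|.$$

The norm is *monotone*, meaning that $\|v\|\le\|v'\|$ whenever $|v_l|\le|v'_l|$ for all $l$. Fixed kernel weights can be absorbed into the metrics. For each $l$ we have a *black box* that, given $q_l$, returns the $l$-th component $y_l$ of some database point, with

$$d_l(q_l,y_l)\le c\min_{x\in X}d_l(q_l,x_l).$$

A radius $r$ is fixed in advance. An index has *approximation* $\alpha$ if, for each query $q$ with some $x^*\in X$ at distance $D(q,x^*)\le r$, it returns a point within $\alpha r$ with probability at least $2/3$. Throughout, $2\le m\le n$, $n\ge8$ and $m_*=\min\{m,\ln n\}$.

Since the work of Indyk [12] in 2002, the standard bound has been $\alpha=O(c\log\log n)$. It grows with the database even when there are only a few metrics. For sums, the known reduction also takes polynomial query time [1, 3]. We obtain three results.

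- **A boosting scheme (Theorem 3).** Space $n^{O(s)}$, one call per black box and $O(m\log n)$ further time give $\alpha=O(c(1+\log m_*/\log s))$. This holds for $\ell_p$ with fixed finite $p$, and for every monotone norm if $m\ln m\le\ln n$.
- **A matching lower bound (Theorem 1).** For every monotone norm, search trees of size $n^s$ and cost below $n^{1/\sqrt{m_*}}$ need $\alpha=\Omega(\log m_*/\log s)$ on some metrics, even with $c=1$.
- **An additive loss (Theorem 2).** Space $O(mn^{1+\epsilon})$ and time $O(mn^\epsilon)$ give $\alpha=O_\epsilon(c+\log m_*)$. This holds for every $\ell_p$, and for every monotone norm if $m\le\ln n$.

For fast search trees of polynomial size, the price of combining a moderate number $m$ of metrics is therefore $\Theta(\log m)$. By comparison, the maximum of $m$ real coordinates can be searched with approximation $O(\log\log m)$ [11].

Section 2 discusses earlier work. Section 3 proves the lower bound, Section 4 develops the two schemes, and Section 5 states what remains open.

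## 2. RELATED WORK

Earlier studies fall into three groups: multi-kernel hashing, reductions for product metrics, and lower bounds.

Kernelized hashing [16] and its multi-kernel extension [21] build hash bits from kernel evaluations. In [21], one allocation of bits is learned from training queries. Our scheme allocates its effort separately for each query, and it has a worst-case guarantee.

The second group is closest to this paper. Indyk [11] gave a decision tree for $\ell_\infty^m$. He extended it to the maximum of arbitrary metrics, with approximation $O(c\log\log n)$ and logarithmically many black-box calls [12]. Random rescaling extends this bound to sums and $\ell_p$ products, at the cost of a factor $n^\epsilon$ in query time [1, 3]. These reductions underlie search in the Ulam metric [3] and in symmetric norms [5], and the $\log\log n$ bound remains in use [15]. A table with $n^m$ entries gives constant approximation [13]. We take from [13] the step of replacing each query component by a nearby database component.

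In the third group, Andoni, Croitoru and Pătraşcu [2] showed that the $\log\log m$ bound for $\ell_\infty^m$ is optimal for deterministic decision trees. Kapralov and Panigrahy [14] treated randomized algorithms. Deriving lower bounds from expansion and hypercontractivity follows [19, 4], and controlling data dependence by description length follows [2, 6]. Our metric construction raises the dependence on $m$ from $\log\log m$ to $\log m$.

We also use the ball growing of [7, 20, 11], density nets [8], sampling by exponential races [17], and reweighting in the spirit of boosting [10].

| Symbol | Meaning |
|---|---|
| $X$, $n$ | database and its size |
| $m$, $m_*$ | number of metrics, and $\min\{m,\ln n\}$ |
| $q$, $x^*$ | query and a near neighbor of it |
| $y$ | tuple returned by the black boxes |
| $c$, $\alpha$ | approximation of the black boxes and of the combined index |
| $B_l(z,t)$ | database points within $d_l$-distance $t$ of $z$ |
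| $s$ | parameter governing the space exponent |

Table 1: Main notation

## 3. ANALYSIS OF MULTI-METRIC SEARCH TREES

We first define the model, and then construct metrics that are easy to search separately and hard to search together.

A *search tree of cost $Q$* uses a dictionary of $2^Q$ arbitrary subsets of the query space, called tests. The dictionary may depend on the metrics and on random coins, but not on the database. The tree itself may depend arbitrarily on the database. Each node has at most two children, carries a test, and may list one database point.

A query *visits* a node if it passes all tests on the path to that node. Every query must visit at most $Q$ nodes, and it succeeds if some visited node lists an acceptable answer. A query may follow both children. Hence multi-table and multi-probe hashing, filter trees and forests all fit the model, provided their tests have $Q$-bit descriptions.

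THEOREM 1. *Fix a monotone norm on $\mathbb R^m$ and $s\ge2$, and let*

$$T=\Big\lfloor \frac{\ln m_*}{4\ln(24s)}\Big\rfloor .$$

*There are $m$ metric spaces, each with at most $n^{1/(10\sqrt{m_*})}$ points, for which every randomized search tree with at most $n^s$ nodes and approximation $\alpha<T/2$ has cost $Q\ge n^{1/\sqrt{m_*}}$.*

Each factor is small enough to have an exact index given by a short table. The proof uses two lemmas. The first is the normalization of Lozanovskii [18].

LEMMA 1. *For every monotone norm there are $t_1,\dots,t_m>0$ such that, for all $v$,*

$$\tfrac1m\textstyle\sum_l|v_l|\le\|(t_lv_l)_l\|\le\max_l|v_l|.$$

PROOF. Let $t$ maximize $\prod_lt_l$ over the nonnegative part of the unit ball. Monotonicity gives the upper bound. For $z\ge0$ in the unit ball, first-order optimality gives $\sum_l(z_l-t_l)/t_l\le0$, which is the lower bound. □

We may assume $T\ge1$. Let $K$ be a power of two with $12s\le K<24s$, so that $K\ge32$. Let $\mathcal P$ be the set of one-dimensional subspaces of $\mathbb F_K^T$, and put $M=|\mathcal P|=(K^T-1)/(K-1)$. Let $G$ be the set of all labelings $\mathcal P\to\{1,\dots,4M\}$.

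For $u,v\in G$, define $d(u,v)$ as the least codimension of a subspace of $\mathbb F_K^T$ on whose one-dimensional subspaces $u$ and $v$ agree. Codimension is subadditive under intersection, so $d$ is a metric. Two independent uniform labelings disagree everywhere with probability at least $3/4$, and their distance is then $T$.

To *perturb* $u$, choose a uniformly random hyperplane, keep the labels inside it, and resample all other labels. This moves $u$ by at most $1$ and preserves the uniform distribution. Let $Uf(u)$ be the expectation of $f$ at the perturbed point. Put

$$\eta=\frac1{\ln|G|}=\frac1{M\ln(4M)}<1,\qquad \lambda=1-\frac{3\eta}K .$$

Since $M\le m_*^{1/4}/31$, we have

$$1/\eta\le4M^2\le\sqrt{m_*}/240. \tag{1}$$

LEMMA 2. *For every $j\ge1$ and every $f\ge0$ on $G^j$, we have $\|U^{\otimes j}f\|_{1+\eta}\le\|f\|_{1/\lambda}$ under the uniform measure.*

PROOF. First let $j=1$ and $\mathbb Ef=1$, and write $\operatorname{Ent}f=\mathbb E f\ln f$. Every element of $\mathcal P$ lies in the random hyperplane with the same probability $\delta<1/K$. By Shearer's inequality [9], the restriction of any random labeling to that hyperplane has, on average, at least a $\delta$ fraction of the total entropy. It therefore has at most a $\delta$ fraction of the relative entropy to uniform. By convexity, $g=Uf$ satisfies $\operatorname{Ent}g\le\operatorname{Ent}f/K$.

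We have $0\le g\le|G|=e^{1/\eta}$. On this interval,

$$t^{1+\eta}-1-(1+\eta)(t-1)\le e\eta(1+\eta)\,(t\ln t-t+1).$$

Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives satisfy the same inequality. Taking expectations gives

$$\ln\|g\|_{1+\eta}\le e\eta\operatorname{Ent}g\le(1-\lambda)\operatorname{Ent}f\le\ln\|f\|_{1/\lambda},$$

where the last step is Jensen's inequality. Since $1/\lambda\le1+\eta$, the bound passes to tensor powers by Minkowski's integral inequality. □

PROOF OF THEOREM 1. Let $b=\lceil16\ln n/m\rceil\le17\ln n/m_*$. Take $\Omega_l=G^b$, and let $d_l$ be $t_l$ times the average of the $b$ distances, with $t_l$ from Lemma 1. By (1), $\ln|\Omega_l|=b/\eta\le\ln n/(10\sqrt{m_*})$.

*The instance.* Draw $x^1,\dots,x^n$ independently and uniformly from $G^{bm}$. Choose $i$ uniformly, and obtain $q$ by perturbing all $bm$ components of $x^i$ independently. Then $D(q,x^i)\le1=r$.

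For $j\ne i$, Hoeffding's inequality shows that at least half the components of $x^j$ are at distance $T$ from those of $q$, except with probability $e^{-bm/8}\le n^{-2}$. In that case $D(q,x^j)\ge T/2$. So, except with probability $1/n$, the only acceptable answer is $x^i$. By averaging, we may fix the coins of the algorithm.

*Exceptional points.* The queries visiting a node $v$ form a set $A_v$. After deleting nodes that are never visited, each $A_v$ is an intersection of at most $Q$ tests. It thus belongs to a family $\mathcal A$ of at most $2^{Q^2}$ s, fixed before the database is drawn.

Let $\nu$ be the uniform measure. For $A\in\mathcal A$, define

$$\phi_A=U^{\otimes bm}1_A,\qquad \theta_A=n^{1/(1+\eta)}\nu(A)^\lambda,$$

and call $x$ *exceptional for $A$* if $\phi_A(x)>\theta_A$. By Lemma 2 and Markov's inequality, a uniform point is exceptional with probability at most $1/n$. The probability that some $A\in\mathcal A$ has at least $Q^2+10$ exceptional database points is therefore at most $2^{Q^2}/(Q^2+10)!\le2^{-9}$. Fix a database for which this does not happen.

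*Counting successes.* Mark a node $v$ for $i$ if it lists $x^i$ or if $x^i$ is exceptional for $A_v$. Each node is marked for at most $11Q^2$ indices. A query that finds $x^i$ visits a node $v$ that is marked for $i$ and has no such ancestor. If $v$ has a parent $u$, the probability that the perturbation of $x^i$ visits $v$ is

$$\phi_{A_v}(x^i)\le\phi_{A_u}(x^i)\le\theta_{A_u}.$$

Summing over $i$ and $v$, the probability of finding $x^i$ is at most

$$\frac{11Q^2}{n}\Big(1+2\sum_u\theta_{A_u}\Big).$$

We have $\sum_u\nu(A_u)\le Q$. Hölder's inequality and $s(1-\lambda)\le\eta/4$ give

$$\sum_u\theta_{A_u}\le n^{1-\eta/2}\,n^{s(1-\lambda)}Q^\lambda\le n^{1-\eta/4}Q.$$

Hence $2/3\le1/n+2^{-9}+33Q^3n^{-\eta/4}$. With (1), this yields $66Q^3\ge n^{60/\sqrt{m_*}}$. The theorem follows because $n^{1/\sqrt{m_*}}\ge2$. □

The hyperplanes play two roles. Each perturbation retains only a $1/K$ fraction of the labels, so an index learns little from the query. Yet any $T-1$ hyperplanes share a line, so unrelated objects are far apart. Both properties hold with only $K^{O(T)}$ labels, which is why the bound is logarithmic in $m$.

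## 4. COMBINING MULTIPLE INDEXES

### 4.1 Overview

Both schemes begin by calling each black box once. The resulting tuple $y=(y_1,\dots,y_m)$ need not belong to $X$. However, each component has only $n$ possible values and can be used to address a table. By the triangle inequality, for every $l$,

$$d_l(q_l,y_l)\le c\,d_l(q_l,x_l^*),\qquad d_l(y_l,x_l^*)\le(c+1)\,d_l(q_l,x_l^*). \tag{2}$$

Ball growing starts from a ball of mass at least about $1/n$ and takes a root of the mass at each step. Earlier reductions continue until the mass is constant, which takes $\log\log n$ steps. We stop at mass about $n^{-1/m}$, after $\log m$ steps. Each metric then needs only about $n^{1/m}$ centers, so all combinations of centers can be handled together.

Costs below are in addition to those of the black boxes. We charge unit cost for a word, an arithmetic operation, and an evaluation of one $d_l$. The norm and a supporting linear functional are assumed computable in $O(m)$ time. Randomized black boxes can be repeated until all $m$ answers are correct with high probability.

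### 4.2 Additive Loss in Near-Linear Space

THEOREM 2. *Fix $\epsilon>0$. Suppose the norm is $\ell_p$ with $1\le p\le\infty$, or is any monotone norm and $m\le\ln n$. There is an index with space $O_\epsilon(mn^{1+\epsilon})$, query time $O_\epsilon(mn^\epsilon)$, one call per black box, and approximation $O_\epsilon(c+\log m_*)$.*

PROOF. Assume $\epsilon\le1/2$, $r=1$, and $n$ large in terms of $\epsilon$. We obtain exponents $7\epsilon$, which suffices. Steps 1–3 treat the maximum, and Step 4 treats the other norms.

*Step 1: coloring each metric.* Let $k=\lceil\epsilon^{-2}\rceil$ and $\Delta=4(c+1)$. A round starts with the set $W$ of uncolored points and repeats the following until $W$ is empty. Pick $z\in W$ and $i\in\{0,\dots,k-1\}$ with

$$|W\cap B_l(z,(i+1)\Delta)|\le n^{1/k}|W\cap B_l(z,i\Delta)|.$$

Such an $i$ exists because $|W|\le n$. Declare $W\cap B_l(z,i\Delta)$ a *core* with this round's color, and delete the larger ball from $W$.

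Each round colors at least an $n^{-1/k}$ fraction of the uncolored points, so $J\le n^{\epsilon^2}\ln n+1$ colors suffice. Cores of one color are more than $\Delta$ apart. Their $\Delta/2$-neighborhoods, called *halos*, are thus disjoint, and each has diameter at most $R_0=2k\Delta$. For each color and each possible $y_l$, store the core of that color within distance $c+1$ of $y_l$, if there is one.

*Step 2: cuts and dense sets.* Let $V\subseteq X$ be nonempty, with uniform measure $\mu$. A *cut* is a test on the query together with sets $C\subseteq H\subseteq V$ such that, when $x^*\in V$, passing implies $x^*\in H$ and failing implies $x^*\notin C$. We use two kinds.

- A *ball cut* tests $d_l(q_l,z_l)\le t+1$. Here $C=V\cap B_l(z,t)$ and $H=V\cap B_l(z,t+2)$.
- A *core cut* tests whether $y_l$ is within $c+1$ of a chosen family of cores of one color. Here $C$ and $H$ are the points of $V$ in those cores and in their halos. This is a cut by (2).

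Put $\beta=n^{-2\epsilon}$ and $\gamma=\min\{\beta^2/2,\,1/(2m)\}$. A cut is *good* if $\mu(C)\ge\gamma$, $\mu(H)\le1-\gamma$, and

$$\mu(H)^{1+\epsilon}\le\mu(C)\quad\text{or}\quad(1-\mu(C))^{1+\epsilon}\le1-\mu(H).$$

We claim that if no cut is good, then $V$ has a subset of mass at least $n^{-\epsilon}/2$ and $D$-diameter at most $4R$, where $R=R_0+O(\epsilon^{-1}\log m_*)$.

Fix $l$ and any $W\subseteq V$ with $\mu(W)\ge1/(2\ln n)$. We first show that some $z\in W$ has $\mu(B_l(z,R_0))\ge\beta/2$. The cores of some color cover $W$-mass at least $\tau=1/(2J\ln n)$, and $\tau/2\ge\beta^\epsilon\ge\beta$ for large $n$. Retain the cores of that color whose $W$-mass is positive and at least $\tau/2$ times the mass of their halo. They hold mass at least $\tau/2$.

If every retained halo had mass below $\beta/2$, some subfamily would have $\mu(H)\in[\beta/2,\beta]$. It would satisfy $\mu(C)\ge\beta^\epsilon\mu(H)\ge\mu(H)^{1+\epsilon}$ and $\mu(C)\ge\gamma$, giving a good cut. So some retained halo has mass at least $\beta/2$, and we take $z\in W$ in its core.

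Now put $v_i=\mu(B_l(z,R_0+2i))$. No ball cut is good, so whenever $v_{i+1}\le1-\gamma$,

$$v_{i+1}>v_i^{1/(1+\epsilon)}\quad\text{and}\quad1-v_{i+1}<(1-v_i)^{1+\epsilon}. \tag{3}$$

Suppose $m\le\ln n$. By (3), $v_i\ge n^{-\epsilon/m}$ after $O(\epsilon^{-1}\log m)$ steps, and this defines $R$. Let $W_l$ be the points of $V$ whose $R$-ball in $d_l$ has mass below $n^{-\epsilon/m}$. If $\mu(W_l)\ge1/(2\ln n)$, the argument above with $W=W_l$ gives a contradiction. Hence $\mu(W_l)<1/(2m)$. A maximal subset of $V\setminus W_l$ with pairwise distances above $2R$ has at most $n^{\epsilon/m}$ points. So half of $V$ is covered by at most $n^\epsilon$ products of $2R$-balls, and one of these proves the claim.

Suppose $m>\ln n$, and take $W=V$. By (3), $v_i$ reaches $1/2$ in $O(\epsilon^{-1}\log\log n)$ steps. It then reaches $1-1/(2m)$ in $O(\epsilon^{-1}\log\log m)$ further steps. The intersection of the $m$ resulting balls has mass at least $1/2$, which again proves the claim.

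*Step 3: the tree.* Start with $V=X$. If there is a good cut, store it and recurse on $H$ and $V\setminus C$. Otherwise store one point $z$ of the dense subset and recurse on the complement of that subset. At such a node, the query reports $z$ if $D(q,z)\le4R+1$. If not, $x^*$ is outside the subset and the query continues.

A good cut satisfies $|H|^{1+\epsilon}+|V\setminus C|^{1+\epsilon}\le|V|^{1+\epsilon}$. So the sets at each depth have total size at most $n^{1+\epsilon}$, and a node needs $O(|V|)$ words. The depth is $O(\gamma^{-1}\log n)$. A cut takes $O(\log n)$ time. A path contains $O(n^\epsilon\log n)$ nodes of the other kind, each taking $O(m)$ time. The space is thus $O(mn^{1+6\epsilon})$, the time is $O(mn^{6\epsilon})$, and the approximation is $\alpha_0=4R+1$.

*Step 4: other norms.* For a positive vector $\rho$, apply Steps 1–3 to $\max_l d_l/\rho_l$. The same $y$ serves every $\rho$. Let $v$ be the vector of distances from $q$ to $x^*$. If $v\le\rho$, this structure reports a point, and any reported point has distance vector at most $\alpha_0\rho$.

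For a monotone norm with $m\le\ln n$, rescale as in Lemma 1, so that $\sum_lv_l\le m$. Put $\rho_l=L(\lfloor v_l/L\rfloor+1)$. Then $v\le\rho$ and $\|\rho\|\le1+L$. There are at most $(e(L+1))^{m/L}\le n^\epsilon$ possible such vectors if $L$ is a large constant depending on $\epsilon$. Build a structure for each.

For $\ell_p$ with $p<\infty$, we use random scaling as in [1, 3]. Let $\rho_l=(\xi_l/(\epsilon\ln n))^{1/p}$, with independent unit exponential variables $\xi_l$. Every $w\ge0$ satisfies $\Pr[w\le\rho]=n^{-\epsilon\|w\|_p^p}$. Among $\lceil3n^\epsilon\rceil$ independent vectors $\rho$, one dominates $v$ with probability at least $0.95$. A point farther than $2\alpha_0/\epsilon$ is reported by a given structure with probability at most $n^{-2}$. A union bound completes the proof. □

The black boxes contribute to $R_0$ only. The remaining $O(\log m_*)$ steps use exact distances to a single stored point, which is why the loss is additive.

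### 4.3 Boosting for Logarithmic Query Time

The preceding scheme tries polynomially many guesses for how the distance to $x^*$ is divided among the metrics. We now replace these guesses by boosting. The query repeatedly chooses a metric and names a small set that probably contains $x^*$. The weights of the database points then move toward that set.

THEOREM 3. *Let $s\ge2$. Suppose either*

*(a) the norm is monotone and $m\ln m\le\ln n$; or*

*(b) the norm is $\ell_p$ for a fixed $1\le p<\infty$.*

*There is an index with space $n^{O(s)}$, one call per black box, further query time $O(m\log n)$, and approximation $O(c(1+\log m_*/\log s))$. The implied constants are absolute in case (a) and depend only on $p$ in case (b).*

Rescale so that the coordinate unit vectors have norm $1$ and $(c+1)r=1$. By (2), the vector $\Delta=(d_l(y_l,x_l^*))_l$ has $\|\Delta\|\le1$, and $D(q,y)\le1$. Define

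$$k=\lfloor n^{1/m}\rfloor,\qquad\theta=\frac1{k+1},\qquad h=\Big\lceil\log_s\frac{\ln(20n)}{\ln(k+1)}\Big\rceil .$$

Since $k+1\ge\max\{2,n^{1/m}\}$, we have $h=O(1+\log m_*/\log s)$.

LEMMA 3. *Let $d$ be a pseudometric on $X$ with balls $B$, and let $\mu$ be a probability measure with $\mu(x)\ge1/(20n)$ for all $x\in X$.*

*(i) There is a set $Z$ of at most $k$ centers such that $\mu(B(x,t))\le\theta$ whenever $x\in X$ and $t<d(x,Z)/2$.*

*(ii) For each $\rho>0$, there are disjoint nonempty sets $C_i$, sets $H_i\supseteq C_i$, and an assignment $x\mapsto i(x)$ with $B(x,\rho)\subseteq H_{i(x)}$. If $\mu(B(x,(4h+3)\rho))\le\theta$, then*

$$\mu(H_{i(x)})\le\theta\quad\text{and}\quad\mu(C_{i(x)})\ge\mu(H_{i(x)})^s .$$

PROOF. (i) Let $t(x)$ be the least radius with $\mu(B(x,t(x)))>\theta$. Scan the points in increasing order of $t(x)$, keeping a point if its ball is disjoint from those already kept. At most $k$ points are kept, and $d(x,Z)\le2t(x)$ for all $x$.

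(ii) Start with $W=X$. Pick $z\in W$, and let $t$ be the first of $0,2\rho,\dots,2(h-1)\rho$ with

$$\mu(W\cap B(z,t+2\rho))^s\le\mu(W\cap B(z,t)).$$

If there is none, put $t=2h\rho$. In that case $\mu(W\cap B(z,t))>(20n)^{-s^{-h}}\ge\theta$. Set $C_i=W\cap B(z,t)$ and $H_i=W\cap B(z,t+2\rho)$, delete $C_i$ from $W$, and repeat.

Let $i(x)$ be the first round with $d(x,z)\le t+\rho$. No point of $B(x,\rho)$ was deleted earlier, so

$$B(x,\rho)\subseteq H_{i(x)}\subseteq B(x,(4h+3)\rho).$$

If the last ball has mass at most $\theta$, then round $i(x)$ found a $t$ satisfying the growth condition. □

Let $\Gamma=2m^2$ in case (a) and $\Gamma=2\cdot12^p$ in case (b). Put

$$\kappa=3+\frac{2(3+\ln(10\Gamma))}{\ln(k+1)},\qquad L=32\kappa,\qquad R=(8h+7)L .$$

In case (a), $\ln(k+1)\ge\ln m$, so $\kappa=O(1)$. In case (b), $\kappa=O(p)$. Let $\mathcal S$ be the set of powers of two in $(1/(4m),1]$, so that $|\mathcal S|\le2m$.

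**The nodes.** Each node has a distribution $\mu$ on $X$, uniform at the root. For each metric, take centers $Z_l$ from Lemma 3(i). For each $\sigma\in\mathcal S$, take clusters from Lemma 3(ii) with $\rho=L\sigma$. For every tuple $z\in Z_1\times\dots\times Z_m$, store a $D$-nearest database point. There are at most $k^m\le n$ such tuples.

For any tuple $x$, define

$$u_l(x)=\min\{1,\,d_l(x_l,Z_l)/R\}.$$

Each database point gives a score to each pair $(l,\sigma)$:

$$\pi_x(l,\sigma)=\frac1\Gamma\ \ \text{in case (a)},\qquad \pi_x(l,\sigma)=\frac{\sigma^p\,\mathbf 1[\sigma\le2u_l(x)]}{2^{p+1}\|u(x)\|_p^p}\ \ \text{in case (b)},$$

with value $0$ in case (b) if $u(x)=0$. The scores of each point sum to at most $1$. Put $\pi(l,\sigma)=\sum_x\mu(x)\pi_x(l,\sigma)$.

The children of the node are the triples $(l,\sigma,i)$ with $\pi(l,\sigma)>0$, where $i$ is a cluster for $(l,\sigma)$. The child's distribution is

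$$\mu'(x)=0.8\,\frac{\mu(x)\mathbf 1[x\in H_i]}{\mu(H_i)}+0.1\,\frac{\mu(x)\pi_x(l,\sigma)}{\pi(l,\sigma)}+0.05\,\mu(x)+\frac{0.05}n. \tag{4}$$

The last term preserves the hypothesis of Lemma 3.

For each depth, draw independent unit exponential variables $\xi(l,\sigma)$, shared by the nodes of that depth. Give the edge to $(l,\sigma,i)$ the weight

$$\omega=\tfrac14\,\mu(C_i)\min\{1,\pi(l,\sigma)/\xi(l,\sigma)\}^2 .$$

The weight of a node is the product of the weights on its path. We store only nodes of weight at least $n^{-40s\kappa}$ and depth at most $20\kappa\ln n$.

---

**Algorithm 1** Boosted multi-metric search

INPUT: a query $q$

1. Call the $m$ black boxes to obtain $y$, and start at the root.
2. For each $l$, let $\sigma_l$ be the largest element of $\mathcal S$ not exceeding $u_l(y)$, or $0$ if there is none.
3. If $\|\sigma\|<1/4$, output the point stored for the tuple $z$ of centers nearest to $y_1,\dots,y_m$, and stop.
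4. Take $w\ge0$ of dual norm $1$ with $\langle w,\sigma\rangle=\|\sigma\|$, and put $a_l=w_l\sigma_l/\|\sigma\|$.
5. For each $l$ with $a_l>0$, let $i_l$ be the cluster assigned to $y_l$ for $(l,\sigma_l)$, and compute
$$F_l=1+\Big\lceil\ln\frac1{\mu(H_{i_l})}\Big\rceil+\max\Big\{0,\ \ln a_l+\Big\lceil\ln\frac1{\pi(l,\sigma_l)}\Big\rceil\Big\}.$$
6. Choose $l$ minimizing $\xi(l,\sigma_l)F_l/a_l$. Move to the child $(l,\sigma_l,i_l)$ and return to line 2. Fail if that child is not stored.

OUTPUT: a database point

---

Line 5 is well defined. Indeed, $y_l$ is a component of a database point, and that point gives $(l,\sigma_l)$ a positive score.

Dividing by $F_l$ in the selection rule is essential. Naming a cluster in metric $l$ costs about $F_l$ bits. The rule makes the expected number of bits spent on that metric proportional to $a_l$. A few misleading metrics therefore cannot use up the budget.

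LEMMA 4. *Any point output by Algorithm 1 is within distance $2R+2$ of $q$. In the unpruned tree, with probability at least $0.8$, the query stops at a node meeting the weight and depth conditions.*

PROOF. Coordinatewise, $\sigma_l\le u_l(y)\le2\sigma_l+1/(2m)$. Hence

$$\|u(y)\|\le2\|\sigma\|+1/2. \tag{5}$$

At line 3 this gives $\|u(y)\|<1$, so no coordinate is truncated and $D(y,z)<R$. The stored point is within $D(z,x^*)\le R+1$ of $z$. It is therefore within $2R+2$ of $q$.

Now condition on reaching a node with $\|\sigma\|\ge1/4$. Consider only indices with $a_l>0$, and abbreviate $C_{i_l}$, $H_{i_l}$ and $\pi(l,\sigma_l)$ as $C_l$, $H_l$ and $\pi_l$. Since

$$(4h+3)L\sigma_l<R\sigma_l/2\le d_l(y_l,Z_l)/2,$$

Lemma 3 gives

$$\mu(H_l)\le\theta,\qquad\mu(C_l)\ge\mu(H_l)^s. \tag{6}$$

*Misleading metrics.* Call $l$ *reliable* if $\Delta_l\le L\sigma_l$. The numbers $a_l$ sum to $1$, and

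$$\sum_{l\text{ unreliable}}a_l\le\frac{\langle w,\Delta\rangle}{L\|\sigma\|}\le\frac4L. \tag{7}$$

For reliable $l$, we have $x^*\in H_l$ and

$$\pi_{x^*}(l,\sigma_l)\ge a_l/\Gamma. \tag{8}$$

In case (a), (8) is immediate. In case (b), $a_l=\sigma_l^p/\|\sigma\|_p^p$ and $u_l(x^*)\ge\sigma_l-L\sigma_l/R\ge\sigma_l/2$. Moreover, (5) gives $\|u(x^*)\|\le\|u(y)\|+1/R\le6\|\sigma\|$. These three facts imply (8).

*Cost of a step.* Put

$$\bar F=\Big(\sum_l a_l/F_l\Big)^{-1}\ge1,\qquad b_l=a_l\bar F/F_l.$$

Line 6 chooses $l$ with probability $b_l$, so $\mathbb EF_l=\bar F$. The variable $E=\min_l\xi(l,\sigma_l)/b_l$ is unit exponential. For the chosen index, $\xi(l,\sigma_l)=b_lE\le a_l\bar FE$. Write $\ln_+=\max\{0,\ln\}$. By (6) and $s\ge2$,

$$\ln\frac1\omega\le\ln4+s\ln\frac1{\mu(H_l)}+2\ln_+\frac{a_l\bar FE}{\pi_l}\le sF_l+2\ln\bar F+2\ln_+E.$$

Using $\mathbb E\ln_+E\le1$ and $1+\ln\bar F\le\bar F$, we obtain

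$$\mathbb E\ln(1/\omega)\le2s\bar F. \tag{9}$$

*Gain of a step.* Let $g=\ln(\mu'(x^*)/\mu(x^*))$. The third term of (4) always gives $g\ge-3$.

Suppose $l$ is reliable. Since $\mu(H_l)\le\theta\le1/2$, the first term of (4) gives

$$g\ge\ln\frac{0.8}{\mu(H_l)}\ge\frac12\ln\frac1{\mu(H_l)}\ge\frac12\ln(k+1).$$

The second term and (8) give $\ln_+(a_l/\pi_l)\le g+\ln(10\Gamma)$. Consequently,

$$F_l\le3+3g+\ln(10\Gamma)\le\kappa g.$$

Using $b_lF_l=a_l\bar F$, $b_l\le a_l\bar F$ and (7),

$$\mathbb Eg\ge\bar F\Big(\frac{1-4/L}\kappa-\frac{12}L\Big)\ge\frac{\bar F}{2\kappa}. \tag{10}$$

*Summation.* The gains along any path sum to at most $\ln n$, since $\mu(x^*)$ starts at $1/n$ and never exceeds $1$. Sum (10) over any bounded number of steps, stopping at termination, and let the bound tend to infinity. This gives $\mathbb E\sum\bar F\le2\kappa\ln n$.

The expected number of steps is thus at most $2\kappa\ln n$. By (9), the expected value of $\sum\ln(1/\omega)$ is at most $4s\kappa\ln n$. By Markov's inequality, each quantity exceeds ten times its bound with probability at most $0.1$. □

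### 4.4 Time and Space Complexity Analysis

PROOF OF THEOREM 3. For a unit exponential variable $\xi$ and $\pi>0$,

$$\mathbb E\min\{1,\pi/\xi\}^2\le\int_0^\infty\min\{1,\pi/t\}^2\,dt=2\pi.$$

For each $(l,\sigma)$ the sets $C_i$ are disjoint, and $\sum_{l,\sigma}\pi(l,\sigma)\le1$. The edges leaving a node therefore have expected total weight at most $1/2$. The variables at different depths are independent, so all nodes together have expected weight at most $2$.

With probability at least $0.95$, at most $40n^{40s\kappa}$ nodes are stored. We abandon the construction otherwise. By Lemma 4, the overall success probability is at least $0.75$.

Besides its table of at most $n$ answers, a node stores one record for each $l$ and each possible $y_l$. The record holds $\sigma_l$, the nearest center, the cluster index with its child pointer, and the two rounded logarithms of line 5. The total space is $O(mn^{40s\kappa+1})=n^{O(s)}$, and the construction takes time polynomial in this bound.

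A query spends $O(m)$ time at each of $O(\kappa\log n)$ nodes. In the original units, the approximation is $(2R+2)(c+1)=O(\kappa hc)$. □

Finally, we check that Algorithm 1 lies within the model of Section 3 on the hard instances. Let $m\le(\ln n)^{O(1)}$, and let $N\le n^{1/(10\sqrt{m_*})}$ be the size of a factor. Composing the records with exact black boxes gives tables indexed by $q_l$, with $O(mN\log n)$ bits per node. Treat the variables $\xi$ as the coins of the dictionary. Spell out each branching decision, including the final table lookup, in binary.

The result is a search tree of size $n^{O(s)}$ and cost $N(\ln n)^{O(1)}$. For large $n$ this cost is below $n^{1/\sqrt{m_*}}$. So, for constant $c$, Theorems 1 and 3 match up to constant factors in the approximation and in the space exponent.

## 5. CONCLUSIONS

We studied how to search a combination of $m$ metrics using only an index for each of them. For the norms of Theorem 3 and constant $c$, the best approximation achievable by fast search trees of size $n^{\Theta(s)}$ is $\Theta(1+\log m_*/\log s)$. A boosting scheme attains it with one call to each index. With near-linear space and query time $O(mn^\epsilon)$, the earlier bound $O(c\log\log n)$ improves to $O(c+\log m_*)$.

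The results have limits. The space exponent in Theorem 3 is independent of $m$ but large, so the scheme is not yet a practical index. The lower bound concerns search trees and does not cover general data structures. It also does not show that the $\log m_*$ term of Theorem 2 is necessary when the query time is $n^\epsilon$ for a fixed $\epsilon$. Whether that term can be reduced to $\log\log m$, and whether the factor $c$ in Theorem 3 can be made additive, remain open.
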